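# Conditional KRR: A Short Proof of a Fast Bound on the Cost of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel ridge regression leaves a $k$-dimensional space $\mathcal F$ of features unpenalized. Takhanov and Assylbekov compare it with a learner that is told the $\mathcal F$-component of the regression function. Their main theorem bounds the squared distance between the two estimators by $\mathcal O(1/\sqrt N)$, where $N$ is the sample size. We give a two-lemma proof of an $\mathcal O(1/N)$ bound under weaker hypotheses. The proof subtracts the normal equations of the two learners, which leaves only the mean and covariance of one vector in $\mathbb R^k$ to estimate.

The original inequality follows with its exact constants, except when the ridge parameter is $\mathcal O(1/N)$ and the top eigenvalue of the residual kernel is also $\mathcal O(1/N^4)$. In that range we show that the inequality is false as printed. Adding one term of order $1/N^2$ makes it true in all cases, and our counterexample attains this term up to a constant factor.

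## 1. Introduction

Kernel ridge regression (KRR) shrinks every component of the fitted function. Conditional KRR exempts a finite-dimensional space $\mathcal F$ from the penalty, as smoothing splines do with polynomials of low degree. Takhanov and Assylbekov (2026), cited below as [TA], proposed to study it through ordinary KRR with a *residual kernel*. They call the error of this reduction the *cost of conditioning*, and their main result, Theorem 4.2 of [TA], bounds it with high probability.

Their proof uses twelve lemmas. It passes through an empirical residual kernel, derives transfer matrices for both learners, and compares these matrices by perturbation estimates. All three steps can be avoided. The two learners satisfy the same normal equation up to one term, so their difference is an explicit linear function of the error in the $k$ unpenalized coefficients.

Section 2 fixes the setting. Section 3 states our bound (Theorem 3.2), which is proved in Appendix B. Section 4 deduces the inequality of [TA] (Corollary 4.1). It also shows that this inequality needs a correction in an extreme range of parameters (Theorem 4.3), so that no proof can give it unchanged in every case. No result of [TA] is assumed. The concentration tools are McDiarmid's inequality and the matrix Chernoff inequality, where [TA] use McDiarmid's inequality and the matrix Bernstein inequality.

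**Related work.** The closest work is [TA], and we know of no other proof of their theorem. The two random quantities we control, an empirical Gram matrix and an empirical cross-covariance, already appear in their argument. So do equivalents of our formulas for the penalized component and for the mean of the unpenalized one.

Eliminating a block of coefficients from the normal equations goes back to Frisch and Waugh (1933) and is standard for partial splines (Heckman, 1986; Wahba, 1990). Bing and Wang (2026) use it for KRR with an added linear term. They prove oracle inequalities for the in-sample risk, which is a different quantity from the one studied here. Our key identity (9) is a ridge version of the omitted-variable formula of Cochran (1938); see Yang and Shen (2024) for a version for partially regularized interpolators. The sampling-operator notation follows Smale and Zhou (2007). Applying McDiarmid's inequality to the norm of an empirical mean is a textbook argument (Shawe-Taylor and Cristianini, 2004, Chapter 4).

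## 2. The residual kernel and the native space

Let $\mathcal X\subseteq\mathbb R^d$ be compact and let $P$ be a Borel probability measure with support $\mathcal X$. Let $f_1,\dots,f_k$, $k\ge1$, be continuous functions that are orthonormal in $L_2(P)$. Write $\mathcal F$ for their span and $\Pi$ for the orthogonal projection onto it.

Call a finite combination of point masses $\alpha=\sum_i\alpha_i\delta_{x_i}$ *admissible* if it annihilates $\mathcal F$. For a kernel $K$ and a second combination $\beta=\sum_j\beta_j\delta_{y_j}$, put
$$K\alpha=\sum_i\alpha_iK(x_i,\cdot),\qquad K[\alpha,\beta]=\sum_{i,j}\alpha_i\beta_jK(x_i,y_j).$$
Throughout, $K$ is continuous, symmetric and *conditionally positive definite*, meaning that $K[\alpha,\alpha]\ge0$ for admissible $\alpha$.

Give the function $K\alpha+p$, with $\alpha$ admissible and $p\in\mathcal F$, the squared semi-norm $K[\alpha,\alpha]$. Completing this space modulo $\mathcal F$ produces the *native space* $\mathcal H_K^{\mathcal F}$. The *residual kernel* is
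$$K_P=\big((I-\Pi)\otimes(I-\Pi)\big)K.$$

The following facts are needed to formulate the problem (compare Sections 2 and 3 of [TA]). Appendix A proves them for completeness.

**Theorem 2.1.** *The kernel $K_P$ is continuous and positive definite. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\lambda_1$ be the largest eigenvalue of its integral operator on $L_2(P)$. Then:*

1. *$\mathcal H$ is orthogonal to $\mathcal F$ in $L_2(P)$.*
2. *$\|g\|_{L_2(P)}^2\le\lambda_1\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$.*
3. *$\mathcal H_K^{\mathcal F}=\mathcal F\oplus\mathcal H$. If $f=f_\parallel+f_\perp$ is the corresponding decomposition, then $\|f\|_{\mathcal H_K^{\mathcal F}}=\|f_\perp\|_{\mathcal H}$.*

We abbreviate
$$C^2=\max_xK_P(x,x),\qquad M=\max_j\|f_j\|_\infty.$$
Orthonormality implies $M\ge1$.

## 3. The $\mathcal F$-conditional learner and the cost of conditioning

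Fix $f=f_\parallel+f_\perp\in\mathcal H_K^{\mathcal F}$ and a ridge parameter $\lambda>0$. The data are $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,N$, where the $X_i\sim P$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. Conditional KRR returns
$$\hat f=\arg\min_{\varphi\in\mathcal H_K^{\mathcal F}}\ \frac1N\sum_{i=1}^N\big(\varphi(X_i)-Y_i\big)^2+\lambda\|\varphi\|_{\mathcal H_K^{\mathcal F}}^2.\tag{1}$$
The $\mathcal F$-conditional learner knows $f_\parallel$ and returns $f_\parallel+h$, where
$$h=\arg\min_{\varphi\in\mathcal H}\ \frac1N\sum_{i=1}^N\big(f_\parallel(X_i)+\varphi(X_i)-Y_i\big)^2+\lambda\|\varphi\|_{\mathcal H}^2.\tag{2}$$

**Definition 3.1** ([TA]). The *cost of conditioning* is
$$c_{\rm con}=\|\hat f-f_\parallel-h\|_{L_2(P)}^2=\|\hat f_\parallel-f_\parallel\|_{L_2(P)}^2+\|\hat f_\perp-h\|_{L_2(P)}^2.\tag{3}$$

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $N\ge\frac{28}{3}kM^2\log\frac{4k}{\delta}$, and put*
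$$\rho=\frac{4kM^2C^2}{N}\log\frac4\delta.$$
*With probability at least $1-\delta$ over $X_1,\dots,X_N$, the following holds for all $\lambda>0$, $f$ and $\sigma$ at once. The minimizer $\hat f$ is unique, and*
$$\mathbb E_\varepsilon[c_{\rm con}]\le4\rho\Big(1+\frac{\lambda_1\rho}{\lambda^2}\Big)\|f\|^2_{\mathcal H_K^{\mathcal F}}+\frac{\sigma^2}{N}\Big(\frac{7k}{4}+\frac\rho\lambda+\frac{\lambda_1\rho}{\lambda^2}\Big(2+\frac\rho\lambda\Big)\Big).\tag{4}$$

With all parameters other than $N$ fixed, the right-hand side is
$$\frac kN\Big(16M^2C^2\|f\|^2_{\mathcal H_K^{\mathcal F}}\log\frac4\delta+\frac74\sigma^2\Big)+\mathcal O(N^{-2}).$$
The leading term does not involve $\lambda$. The order $1/N$ is optimal whenever $\sigma>0$ (Remark B.3).

## 4. Applications of Theorem 3.2

### 4.1. The bound with the original constants

Theorem 4.2 of [TA] assumes that the matrix $[f_j(X_i)]$ has rank $k$ almost surely and that
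$$N\ge\max\Big\{\Big(\frac{28}3kM^2+\frac43\Big)\log\frac{4k}\delta,\ \ k^2M^4\log\frac{2k}\delta\Big\}.$$
These assumptions imply the hypothesis of Theorem 3.2. The stated conclusion is that, with probability at least $1-\delta$,
$$\mathbb E_\varepsilon[c_{\rm con}]\le c_1\|f\|^2_{\mathcal H_K^{\mathcal F}}C^2M^2\,\frac{k\log^{1/2}(2k/\delta)}{N^{1/2}}+\frac{c_2\sigma^2}N,\tag{5}$$
where
$$c_1=32\sqrt2\Big(2+3\lambda_1\Big(\frac{7C}\lambda+\frac{343C^3}{\lambda^2}\Big)^2\Big),\qquad c_2=\frac{9\lambda_1C^2}{\lambda^2}\Big(\frac{C^2}\lambda+1\Big)^2+2k.$$

**Corollary 4.1.** *Assume the hypothesis of Theorem 3.2 and put $\eta=\frac{M^2}N\log\frac4\delta$. With probability at least $1-\delta$:*

*(a) Inequality (5) holds for every $\lambda>0$ once $\dfrac{\sigma^2\rho}{N\lambda}=\dfrac{4kM^2C^2\sigma^2\log(4/\delta)}{\lambda N^2}$ is added to its right-hand side.*

*(b) Inequality (5) holds exactly as written if*
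$$\lambda\ge16C^2\eta\qquad\text{or}\qquad\lambda_1\ge2^{11}kC^2\eta^4.$$

The first condition in (b) allows ridge parameters as small as a multiple of $1/N$. The second does not involve $\lambda$. For a given $K_P\ne0$, it holds as soon as $N\ge7M^2(kC^2/\lambda_1)^{1/4}\log(4/\delta)$.

**Remark 4.2.** The term in (a) corresponds to an omission in Theorem D.1 of [TA]. In their notation, the proof reaches
$$\hat u-u=(FF^\top)^{-1}F\big(\Phi^\top\Lambda^{1/2}(v-\hat v)+\varepsilon\big).$$
It then replaces $\hat v$ by $T_\phi v$, although $\hat v=T_\phi v+T_{\phi\varepsilon}\varepsilon$. This drops the noise that reaches the unpenalized coefficients through the kernel component. The next theorem shows that the omission affects the statement as well as the proof.

**Theorem 4.3.** *Let $t\ge14$ and $N\ge16t$ be integers, and let $\sigma>0$, $\delta=\frac12$ and $\lambda=\frac1{tN}$. There is an instance satisfying all the assumptions of [TA], with*
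$$k=M=C=1,\qquad f=0,\qquad\lambda_1=\frac{1-1/t}{36(tN)^4},$$
*in which the right-hand side of (5) is less than $3\sigma^2/N$, while with probability at least $\frac23$,*
$$\mathbb E_\varepsilon[c_{\rm con}]\ge\frac{2\sigma^2}{9\lambda N^2}=\frac{2t}9\cdot\frac{\sigma^2}N>\frac{3\sigma^2}N.$$

Since $t$ is arbitrary, enlarging the numerical constants cannot repair (5). In these instances the term added in Corollary 4.1(a) exceeds the lower bound by a factor less than $38$. Taking $t=14$ shows that both thresholds in Corollary 4.1(b), of orders $N^{-1}$ and $N^{-4}$, have the correct dependence on $N$.

### 4.2. Hard thresholding

Suppose that $K$ is positive definite and $\mathcal F$ is spanned by its $k$ leading eigenfunctions. In Section 6 of [TA] the cost is observed to decay like $1/N$ in this setting, even when $f\notin\mathcal F$, and the authors ask whether this is a general property. Theorem 3.2 shows that it is, for each fixed $\lambda>0$. The same rate holds for every other choice of $\mathcal F$.

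## 5. Conclusions and open problems

The cost of conditioning is determined by the error in the $k$ unpenalized coefficients. Computing the first two moments of that error gives a short proof of the theorem of [TA], in its corrected form and with the optimal rate.

Theorem 4.3 shows that a bound of order $\sigma^2/N$ depending only on $k$, $M$, $C$ and $\delta$ cannot hold uniformly as $\lambda\to0$. It would be interesting to identify the kernels for which the cost remains $\mathcal O(1/N)$ in the ridgeless limit.

## A. Proof of Theorem 2.1

We use the standard Lagrange-basis construction (Wendland, 2004, Chapter 10). Choose points $z_1,\dots,z_k$ and a basis $p_1,\dots,p_k$ of $\mathcal F$ such that $[p_i(z_j)]$ is the identity matrix. Then $\alpha_x=\delta_x-\sum_jp_j(x)\delta_{z_j}$ is admissible for every $x$. Hence $L(x,y)=K[\alpha_x,\alpha_y]$ is a continuous positive definite kernel. Write $L(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a continuous map $\Phi$ into a Hilbert space.

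Both $K-L$ and $K-K_P$ are finite sums of products $p(x)q(y)$ of continuous functions, with $p\in\mathcal F$ or $q\in\mathcal F$ in each product. The operator $(I-\Pi)\otimes(I-\Pi)$ annihilates such products, so it maps $L$ to $K_P$. That is,
$$K_P(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad\Psi(x)=\Phi(x)-\sum_jf_j(x)\int f_j\Phi\,dP.$$
Thus $K_P$ is continuous and positive definite.

The inclusion $J:\mathcal H\to L_2(P)$ has adjoint $J^*\varphi=\int K_P(\cdot,y)\varphi(y)\,dP(y)$. The definition of $K_P$ gives $J^*f_j=0$, which is item 1. The integral operator of $K_P$ is $JJ^*$, so $\|J\|^2=\lambda_1$, which is item 2.

For admissible $\alpha$, the form of $K-K_P$ gives $K\alpha-K_P\alpha\in\mathcal F$ and $K[\alpha,\alpha]=\|K_P\alpha\|_{\mathcal H}^2$. Item 3 therefore follows once the functions $K_P\alpha$ are shown to be dense in $\mathcal H$. Suppose $g\in\mathcal H$ is orthogonal to all of them. Taking $\alpha=\alpha_x$ gives $g=\sum_jg(z_j)p_j\in\mathcal F$, and then $g=0$ by item 1. ∎

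## B. Proof of Theorem 3.2

Unmarked norms are those of $\mathbb R^k$, $\mathbb R^N$, $\mathcal H$ and $\mathcal H^k$, or operator norms. The Hilbert–Schmidt norm is written $\|\cdot\|_{\rm HS}$. Define $U:\mathbb R^k\to\mathbb R^N$ and $S:\mathcal H\to\mathbb R^N$ by
$$(Ua)_i=\frac1{\sqrt N}\sum_ja_jf_j(X_i),\qquad(Sg)_i=\frac1{\sqrt N}\,g(X_i).$$
The empirical Gram matrix and the empirical cross-covariance are
$$G=U^*U,\qquad B=S^*U:\mathbb R^k\to\mathcal H.$$

### B.1. Distance between the two learners

**Lemma B.1.** *Fix $X_1,\dots,X_N$ such that $G\succeq\frac47I$ and $\|B\|_{\rm HS}^2\le\rho$. Then $\hat f$ is unique and (4) holds.*

*Proof.* Use the variables
$$\hat f_\parallel-f_\parallel=\sum_ja_jf_j,\qquad g=\hat f_\perp-f_\perp,\qquad g_0=h-f_\perp,\qquad e=\varepsilon/\sqrt N.$$
By (1), the pair $(a,g)$ minimizes
$$\|Ua+Sg-e\|^2+\lambda\|g+f_\perp\|^2.$$
By (2), $g_0$ minimizes the same expression with $a$ held at $0$. Since $U$ is injective and $\lambda>0$, the expression is strictly convex and coercive. Both minimizers therefore exist and are unique. Their normal equations are
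$$Ga+B^*g=U^*e,\tag{6}$$
$$Ba+(S^*S+\lambda I)g=S^*e-\lambda f_\perp,\tag{7}$$
$$(S^*S+\lambda I)g_0=S^*e-\lambda f_\perp.\tag{8}$$

*Reduction to $a$.* Subtracting (8) from (7) gives
$$\hat f_\perp-h=g-g_0=-(S^*S+\lambda I)^{-1}Ba.\tag{9}$$
By (3) and item 2 of Theorem 2.1, it follows that $c_{\rm con}\le\|a\|^2+\lambda_1\lambda^{-2}\|Ba\|^2$. Let $\bar a$ and $V$ be the mean and covariance of $a$ over the noise. We have $\|B\bar a\|^2\le\rho\|\bar a\|^2$ and $\operatorname{tr}(BVB^*)\le\rho\|V\|$, so
$$\mathbb E_\varepsilon[c_{\rm con}]\le\Big(1+\frac{\lambda_1\rho}{\lambda^2}\Big)\|\bar a\|^2+\operatorname{tr}V+\frac{\lambda_1\rho}{\lambda^2}\|V\|.\tag{10}$$

*The moments of $a$.* Put $T=(I-UG^{-1}U^*)S$ and $R=(T^*T+\lambda I)^{-1}$. Since $UG^{-1}U^*$ is the orthogonal projection onto the range of $U$, we have $U^*T=0$ and $T^*T=S^*S-BG^{-1}B^*$. Subtracting $BG^{-1}$ times (6) from (7) gives $g=R(T^*e-\lambda f_\perp)$. Inserting this into (6) yields
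$$a=\lambda G^{-1}B^*Rf_\perp+G^{-1}(U-TRB)^*e.$$
The vector $e$ has mean $0$ and covariance $\frac{\sigma^2}NI$. Using $U^*T=0$, we obtain
$$\bar a=\lambda G^{-1}B^*Rf_\perp,\qquad V=\frac{\sigma^2}N\big(G^{-1}+D^*D\big),\qquad D=TRBG^{-1}.\tag{11}$$

Now $\|G^{-1}\|\le\frac74<2$, $\|\lambda R\|\le1$, and
$$\|TR\|^2=\|RT^*TR\|\le\sup_{s\ge0}\frac s{(s+\lambda)^2}=\frac1{4\lambda}.$$
Hence $\|D\|_{\rm HS}^2\le\rho/\lambda$, and
$$\|\bar a\|^2\le4\rho\|f_\perp\|^2,\qquad\operatorname{tr}V\le\frac{\sigma^2}N\Big(\frac{7k}4+\frac\rho\lambda\Big),\qquad\|V\|\le\frac{\sigma^2}N\Big(2+\frac\rho\lambda\Big).$$
Substituting these three bounds into (10) gives (4). ∎

### B.2. Concentration of $G$ and $B$

We use two published inequalities.

*Matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Let $W_1,\dots,W_N$ be independent positive semidefinite $k\times k$ matrices with $\mathbb EW_i=I$ and $\|W_i\|\le r$. For $s\in(0,1)$,
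$$\mathbb P\Big[\lambda_{\min}\Big(\frac1N\sum_iW_i\Big)\le1-s\Big]\le k\exp\Big(-\frac Nr\big(s+(1-s)\log(1-s)\big)\Big).$$

*McDiarmid's inequality* (McDiarmid, 1989). Let $\psi$ be a function of $N$ independent variables that changes by at most $c$ when one variable is changed. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\psi\le\mathbb E\psi+c\sqrt{\tfrac N2\log\tfrac1\gamma}.$$

**Lemma B.2.** *Under the hypothesis of Theorem 3.2, with probability at least $1-\delta$, both $G\succeq\frac47I$ and $\|B\|_{\rm HS}^2\le\rho$.*

*Proof.* The matrix $G$ is the average of the matrices $W_i=[f_j(X_i)f_l(X_i)]_{j,l}$, which have mean $I$ and norm at most $kM^2$. Take $s=\frac37$. Since $\log\frac74<\frac9{16}$, we have $s+(1-s)\log(1-s)>\frac3{28}$. The first claim therefore fails with probability at most $k\exp\big(-\frac{3N}{28kM^2}\big)\le\frac\delta4$.

Listing the $k$ columns of $B$ gives
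$$\|B\|_{\rm HS}=\Big\|\frac1N\sum_iZ(X_i)\Big\|,\qquad Z(x)=\big(f_j(x)K_P(x,\cdot)\big)_{j=1}^k\in\mathcal H^k.$$
Here $\|Z(x)\|\le b:=\sqrt k\,MC$, and $\mathbb EZ(X_i)=0$ because $\mathcal H$ is orthogonal to $\mathcal F$ in $L_2(P)$. Independence gives $\mathbb E\|B\|_{\rm HS}^2\le b^2/N$, so $\mathbb E\|B\|_{\rm HS}\le b/\sqrt N$. Changing one input changes $\|B\|_{\rm HS}$ by at most $2b/N$. By McDiarmid's inequality, with probability at least $1-\frac\delta2$,
$$\|B\|_{\rm HS}^2\le\frac{b^2}N\Big(1+\sqrt{2\log\tfrac2\delta}\Big)^2\le\frac{b^2}N\Big(2+4\log\frac2\delta\Big)\le\rho.$$
A union bound completes the proof. ∎

### B.3. End of the proof

The event in Lemma B.2 depends only on the inputs. On this event, Lemma B.1 applies for all $\lambda$, $f$ and $\sigma$. This proves Theorem 3.2. ∎

**Remark B.3.** Whenever $G$ is invertible, (3) and (11) also give a lower bound:
$$\mathbb E_\varepsilon[c_{\rm con}]\ge\operatorname{tr}V\ge\frac{\sigma^2}N\operatorname{tr}G^{-1}\ge\frac{\sigma^2k^2}{N\operatorname{tr}G}\ge\frac{k\sigma^2}{M^2N}.$$
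The slower rate in [TA] arises because McDiarmid's inequality is applied there to the squared norms of the columns of $B$. Lemma B.2 applies it to the norm itself.

## C. Proof of Corollary 4.1

We compare (4) with (5) term by term. The hypothesis on $N$ gives $\rho=4kC^2\eta\le\frac37C^2$ and $q:=\frac1N\log\frac{2k}\delta\le1$.

For the signal term, $\log\frac4\delta\le2\log\frac{2k}\delta$ implies $4\rho\le32kM^2C^2q\le32kM^2C^2\sqrt q$. Hence
$$4\rho\Big(1+\frac{\lambda_1\rho}{\lambda^2}\Big)\le32\Big(1+\frac{\lambda_1C^2}{\lambda^2}\Big)kM^2C^2\sqrt q\le c_1kM^2C^2\sqrt q.$$

For the noise term, put $A=\frac{\lambda_1C^2}{\lambda^2}\big(1+\frac{C^2}\lambda\big)^2$, so that $c_2=2k+9A$. Since $\rho\le C^2/2$, the coefficient of $\sigma^2/N$ in (4) is at most
$$\frac{7k}4+\frac\rho\lambda+A=c_2+\frac\rho\lambda-\Big(\frac k4+8A\Big).$$
This proves (a).

For (b) it suffices to show that $\rho/\lambda\le k/4+8A$. If $\lambda\ge16C^2\eta$, then $\rho/\lambda\le k/4$. Otherwise $\lambda<16C^2\eta$ and $\lambda_1\ge2^{11}kC^2\eta^4$, and then
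$$8A\lambda\ge8\lambda_1\Big(\frac{C^2}\lambda\Big)^3\ge\frac{8\lambda_1}{(16\eta)^3}\ge4kC^2\eta=\rho.\qquad∎$$

## D. Proof of Theorem 4.3

In the example, the kernel vanishes at one point and can almost interpolate the data everywhere else. The intercept is then determined largely by the few samples at that point.

*The instance.* Let $m=36(tN)^4$ and $\mathcal X=\{0,\pm1,\dots,\pm m\}$. Let $P$ put mass $1/t$ at $0$ and spread the remaining mass uniformly over the other points. Take $f_1=1$, $f=0$ and
$$K(x,y)=\mathbf 1[x=y]-\mathbf 1[x=-y].$$
This is the reproducing kernel of the odd functions on $\mathcal X$ with the norm $\|g\|_{\mathcal H}^2=\sum_{j=1}^mg(j)^2$. Odd functions have mean zero under $P$, so $K_P=K$ and $k=M=C=1$. They also satisfy $\|g\|_{L_2(P)}^2=\frac{1-1/t}m\|g\|_{\mathcal H}^2$, so $\lambda_1=\frac{1-1/t}m$.

The rank assumption of [TA] holds because $f_1=1$. Their sample-size assumption holds because $N\ge224>\frac{32}3\log8$. Since $f=0$, the right-hand side of (5) is $c_2\sigma^2/N$, and $\lambda\le1$ gives
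$$c_2\le2+36\lambda_1\lambda^{-4}<3.$$

*A likely event.* Let $n$ be the number of inputs equal to $0$, and let $\nu=\mathbb En=N/t\ge16$. By Chebyshev's inequality, $\mathbb P[|n-\nu|>\nu/2]\le4/\nu\le\frac14$. The probability that two nonzero inputs have the same absolute value is at most $N^2/(2m)\le\frac1{12}$. So with probability at least $\frac23$, we have $n/\nu\in[\frac12,\frac32]$ and the nonzero inputs have distinct absolute values. Fix such inputs.

*The intercept.* Write $\hat f=a+g$ with $a\in\mathbb R$ and $g$ odd. The minimizer $g$ vanishes at every pair $\pm j$ that was not sampled, and its values at the nonzero inputs can be chosen independently of one another. Since $N\lambda=1/t$, the objective (1), multiplied by $N$, becomes
$$\sum_{i:X_i=0}(a-\varepsilon_i)^2+\sum_{i:X_i\ne0}\Big[\big(a+g(X_i)-\varepsilon_i\big)^2+\frac{g(X_i)^2}t\Big].$$
Minimizing over each $g(X_i)$ leaves $\sum_iw_i(a-\varepsilon_i)^2$, where $w_i=1$ if $X_i=0$ and $w_i=\frac1{t+1}$ otherwise. Therefore $a=\sum_iw_i\varepsilon_i/\sum_iw_i$. By (3),
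$$\mathbb E_\varepsilon[c_{\rm con}]\ge\mathbb E_\varepsilon[a^2]=\sigma^2\,\frac{\sum_iw_i^2}{(\sum_iw_i)^2}\ge\frac{\sigma^2n}{(n+\nu)^2}\ge\frac{2\sigma^2}{9\nu}.$$
The last step uses $x/(1+x)^2\ge\frac29$ for $x\in[\frac12,2]$. Since $\nu=N/t=\lambda N^2$, this is the claimed bound. ∎
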